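# Kernel Knockoffs with Few Random Features: The Exact Separation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel knockoffs selection scores each predictor of an additive model by how often a group Lasso selects it over random subsamples and random Fourier features. The known power guarantee requires polynomially many features per fit, whereas the method is run with two to four. In this article, we determine how weak a signal the procedure can find with so few features, for independent predictors and the Dirichlet kernel. If the components have smoothness $\beta$ and each subsample holds a fraction $\gamma$ of the data, then the separation rate with any fixed number of features is $n^{-2\beta/(4\beta+1+\gamma)+o(1)}$. The subsampling fraction thus enters the exponent, and a single feature improves polynomially on the existing guarantee. We also find the exponent for $c\log n$ features. It equals the minimax exponent if and only if $c$ reaches an explicit constant, which is $2/\{(4\beta+1)(2-\log3)\}$ for half-sampling. The false discovery rate is controlled at every sample size.

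## 1 Introduction

The nonparametric additive model relates a response $Y$ to predictors $X_1,\ldots,X_p$ through

$$Y=\mu+\sum_{j=1}^pf_j(X_j)+\epsilon,\qquad \mathbb Ef_j(X_j)=0,\quad\epsilon\sim\mathcal N(0,\sigma^2).\tag{1}$$

Dai, Lyu and Li (2023) proposed to select its nonzero components by combining knockoffs (Barber and Candès, 2015; Candès et al., 2018), stability selection (Meinshausen and Bühlmann, 2010), and random features (Rahimi and Recht, 2007). Their procedure controls the false discovery rate (FDR) in finite samples. Their power theorem takes $r\gtrsim n^{2\beta/(2\beta+1)}$ features per variable and signals above the estimation rate $n^{-\beta/(2\beta+1)}$, so that each single fit recovers the support. Their simulations take $r\in\{2,3,4\}$. With so few features a single fit usually misses a high-frequency component, and any power against it must come from averaging.

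Several lines of work bear on what this averaging can achieve. Quadratic statistics detect and select additive components at the faster testing rate, whose exponent is $2\beta/(4\beta+1)$ (Ingster and Suslina, 2003; Wahl, 2014; Butucea and Stepanova, 2017; Kotekal and Gao, 2023). For kernel two-sample tests, Choi and Kim (2024) showed that a fixed number of random features is inconsistent and that polynomially many attain this rate; see also Mukherjee and Sriperumbudur (2025). A selection frequency, however, averages indicators rather than squares. Bühlmann and Yu (2002) observed that subsampling smooths such indicators. Shah and Samworth (2013) and Beinrucker et al. (2016) bounded the errors of stability selection, the latter for small subsamples, and Su et al. (2026) related the subsampling fraction to the variance. The power of knockoffs has been studied for linear and functional models (Fan et al., 2020; Ke et al., 2024; Qiao et al., 2024). To our knowledge, none of these works gives the separation rate of a selection frequency against nonparametric alternatives.

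In this article, we find the exponent of that rate, with matching upper and lower bounds, for all $r=O(\log n)$ and all subsampling fractions $\gamma\in(0,1)$. The result has three consequences.

First, one feature per fit suffices to go polynomially below the estimation rate. In our setting, this improves both requirements of Dai et al. (2023) at once.

Second, the subsample size changes the rate. For bounded $r$, the exponent is $2\beta/(4\beta+1+\gamma)$. It moves from the estimation exponent to the minimax exponent as $\gamma$ falls from one to zero, so the customary half-sampling is polynomially suboptimal.

Third, there is a sharp number of features, of order $\log n$, at which this loss disappears.

Section 2 sets up the problem, and Section 3 describes the procedure. Section 4 states the results, and Section 5 evaluates them numerically. The proofs are in the Appendix.

## 2 Problem Setup

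### 2.1 Predictors and component functions

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, with $\epsilon$ independent of $X$. Fix an FDR level $q\in(0,1)$, an integer $s\ge1/q$, and constants $\beta\ge1$ and $R,\sigma>0$.

**Assumption 1.** $X$ is uniform on $[0,1]^p$, and $s\le p=n^{o(1)}$.

Independent predictors with known continuous laws can be transformed to this form. Write $\mathbf e_k(x)=\sqrt2(\cos2\pi kx,\sin2\pi kx)^{\sf T}$ and $f_j=\sum_{k\ge1}\theta_{jk}^{\sf T}\mathbf e_k$. Let $\mathcal S=\{j:f_j\ne0\}$. The class $\mathcal F(\rho)$ consists of the models with $|\mathcal S|=s$ and

$$\sum_kk^{2\beta}|\theta_{jk}|^2\le R^2,\qquad\|f_j\|_{L_2}\ge\rho\qquad(j\in\mathcal S).$$

### 2.2 Variable selection and the minimax benchmark

For a selected set $\widehat{\mathcal S}$, let

$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal S}\setminus\mathcal S|}{|\widehat{\mathcal S}|\vee1},\qquad\mathrm{Power}=\mathbb E\frac{|\widehat{\mathcal S}\cap\mathcal S|}{s}.$$

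Our benchmark is the following version of Ingster's classical bound.

**Proposition 1.** *Suppose Assumption 1 holds and $a>2\beta/(4\beta+1)$. Any procedure with $\mathrm{FDR}\le q$ when all $f_j$ vanish satisfies $\limsup_n\inf_{\mathcal F(n^{-a})}\mathrm{Power}\le q$.*

## 3 Kernel Knockoffs Procedure

### 3.1 Algorithm

We use the procedure of Dai et al. (2023) with the Dirichlet kernel $N^{-1}\sum_{k\le N}\cos2\pi k(x-x')$. Steps 2 to 4 are repeated independently $L$ times.

1. Draw knockoffs $\widetilde x_i$ independently and uniformly on $[0,1]^p$. Write $x_{i,j+p}=\widetilde x_{ij}$.
2. Draw a subsample $I$ of size $m$ without replacement.
3. Independently for each $j\le2p$, draw $r$ distinct frequencies $k_{j\nu}$ uniformly from $\{1,\ldots,N\}$ and $r$ uniform unit vectors $u_{j\nu}\in\mathbb R^2$. Set $\Psi_j=(u_{j\nu}^{\sf T}\mathbf e_{k_{j\nu}})_{\nu\le r}$. These are cosines with uniform phases.
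4. With $\bar y_I$ and $\widehat\sigma_I^2$ the subsample mean and variance of the response, minimize
$$\frac1{2m}\sum_{i\in I}\Big\{y_i-\bar y_I-\sum_{j\le2p}\Psi_j(x_{ij})^{\sf T}b_j\Big\}^2+\frac{\widehat\sigma_I\lambda}{\sqrt m}\sum_{j\le2p}|b_j|.$$
Take the minimizer $\widehat b$ of least norm, and call column $j$ selected if $\widehat b_j\ne0$.
5. Let $\widehat\Pi_j$ be the fraction of replications that select $j$, and set $\Delta_j=\widehat\Pi_j-\widehat\Pi_{j+p}$.
6. Return $\widehat{\mathcal S}=\{j:\Delta_j\ge T_+\}$. Here $T_+$ is the least positive value $x$ among the $|\Delta_j|$ with $1+\#\{j:\Delta_j\le-x\}\le q\,\#\{j:\Delta_j\ge x\}$, or $\infty$ if there is none.

Apart from the parametrization of the penalty, the only change is that the frequencies within a group are distinct. This makes the features orthonormal in $L_2$.

### 3.2 Parameter tuning

**Assumption 2.** The tuning parameters are deterministic, $1\le r\le\lambda^2$, and

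$$\frac mn\to\gamma\in(0,1),\qquad\frac r{\log n}\to c<\infty,\qquad\frac{\log N}{\log n}\to d\in(0,\tfrac12),\qquad\frac{\lambda^2}{\log n}\to t<\infty.$$

A fixed number of features corresponds to $c=0$. A null column is selected with probability close to $\mathbb P(\chi_r^2>\lambda^2)$, so the conditions on $\lambda$ allow this probability to range from a constant to any power of $1/n$. We regard $(\gamma,c)$ as given and optimize over $(N,\lambda,L)$.

## 4 Theoretical Guarantees

### 4.1 FDR control

Exchanging columns $j$ and $j+p$, together with their features, changes the sign of $\Delta_j$ and fixes the other scores. For null $j$, it also preserves the joint law of the data and the features. Hence $\mathrm{FDR}\le q$ for all $n$ and all tuning parameters, as in Candès et al. (2018) and Dai et al. (2023, Theorem 2).

### 4.2 Power analysis

Define

$$H(t)=\tfrac12\{t-c-c\log(t/c)\}\,\mathbf 1\{t>c\},\qquad J(t)=\min_{x\ge0}\Big\{2H(t-x)+\frac x{1+\gamma}\Big\},$$

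where $H(t)=t_+/2$ if $c=0$. With $t_0=c(1+1/\gamma)$, the minimum is attained at $x=(t-t_0)_+$, so

$$J(t)=2H(t)\quad(t\le t_0),\qquad J(t)=\frac t{1+\gamma}-c\log\Big(1+\frac1\gamma\Big)\quad(t>t_0).$$

The function $H$ is convex with slope at most $1/2$, which gives $H\le J\le2H$. Let $t^*>c$ be the unique solution of

$$H(t^*)+2\beta J(t^*)=1,\qquad\text{and set}\qquad a^*=\beta J(t^*)=\frac{1-H(t^*)}2.\tag{2}$$

Then $\beta/(2\beta+1)\le a^*\le2\beta/(4\beta+1)$ and $J(t^*)\le2/5$. The next two theorems show that $a^*$ is the separation exponent of the procedure.

**Theorem 1.** *Let $0<a<a^*$. Suppose Assumptions 1 and 2 hold with $t=t^*$ and $a/\beta<d<a^*/\beta$, and let $L\ge n$. Then $\inf_{\mathcal F(n^{-a})}\mathbb P(\mathcal S\subseteq\widehat{\mathcal S})\to1$.*

**Theorem 2.** *Let $a>a^*$. Suppose Assumptions 1 and 2 hold, with any $d$ and $t$, and let $L=L_n$ be arbitrary. Then $\limsup_n\inf_{\mathcal F(n^{-a})}\mathrm{Power}\le3/4$.*

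**Corollary 1.** *(a) If $r=o(\log n)$, in particular if $r=1$, then*

$$a^*=\frac{2\beta}{4\beta+1+\gamma}.$$

*(b) The exponent $a^*$ equals the minimax exponent $2\beta/(4\beta+1)$ if and only if*

$$c\ge c^*=\frac2{(4\beta+1)\{1/\gamma-\log(1+1/\gamma)\}}.$$

The following heuristic explains (2). One fit selects a null column with probability about $n^{-H(t)}$. Two fits that share a frequency have correlated scores, because they also share a fraction $\gamma$ of their observations, and both select the column with probability about $n^{-J(t)}$. A null selection frequency therefore has variance about $n^{-J(t)}/N$.

A signal at one frequency raises the selection frequency by at most about $r/N$, however strong it is. Finding it requires $N\lesssim n^{J(t)}$, that is, a large penalty. A signal of norm $\rho$ spread over many frequencies contributes about $n\rho^2n^{-H(t)}/N$, which favors a small penalty. Finally, the band must contain the signal, so $\rho\gtrsim N^{-\beta}$. Equation (2) balances these three requirements.

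We add three remarks on scope. First, the guarantee of Dai et al. (2023) allows dependent predictors under an incoherence condition, and much larger $p$. We do not determine the exponent there. Second, Theorem 2 concerns the Dirichlet kernel with a deterministic $\lambda$, and does not cover other kernels or averaging over penalties. Third, $r$ counts features per fit. The total $rL$ in Theorem 1 is polynomial, so there is no conflict with the inconsistency result of Choi and Kim (2024).

## 5 Numerical Illustration

The table evaluates Corollary 1 for $\beta=2$, where the estimation exponent is $0.400$ and the minimax exponent is $0.444$.

| $\gamma$ | 0.75 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|
| $a^*$ for bounded $r$ | 0.410 | 0.421 | 0.432 | 0.440 |
| $c^*$ | 0.457 | 0.247 | 0.093 | 0.029 |

Dai et al. (2023) mostly use $n=900$ and $\gamma=1/2$. There $c^*\log n$ is $3.0$ for $\beta=1$ and $1.7$ for $\beta=2$. These values are close to their choice $r\in\{2,3,4\}$, although our formula is asymptotic and their kernel and designs differ from ours.

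## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Beinrucker, A., Dogan, Ü. and Blanchard, G. (2016). Extensions of stability selection using subsamples of observations and covariates. *Stat. Comput.* 26.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* 11.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

Dai, X., Lyu, X. and Li, L. (2023). Kernel knockoffs selection for nonparametric additive models. *J. Amer. Statist. Assoc.* 118. arXiv:2105.11659.

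Fan, Y., Demirkaya, E., Li, G. and Lv, J. (2020). RANK: large-scale inference with graphical nonlinear knockoffs. *J. Amer. Statist. Assoc.* 115.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer.

Ke, Z. T., Liu, J. S. and Ma, Y. (2024). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. *J. Mach. Learn. Res.* 25.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Mukherjee, S. and Sriperumbudur, B. K. (2025). Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Qiao, X., Long, M. and Li, Q. (2024). Functional knockoffs selection with applications to functional data analysis in high dimensions. arXiv:2406.18189.

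Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS* 20.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75.

Su, Y., Ye, M., Wang, Y., Guo, J. and Liu, Y. (2026). Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.

## Appendix A. Proofs

### A.1 Notation and standard tools

Put $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, and *with high probability* (w.h.p.) if its probability tends to one. All bounds are uniform over the model class.

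The *design* $D$ of a replication consists of its subsample, frequencies and phases. We write $\mathbb P^*$ and $\mathbb E^*$ for averages over $D$ given the data, and $\Pi_j=\mathbb P^*(j\text{ is selected})$. The procedure is invariant to the location and scale of $Y$. In Sections A.3 and A.4 we therefore take $\mu=0$ and $\operatorname{Var}Y=1$, which changes norms by bounded factors.

We use four facts.

**(F1)** (Zaitsev, 1987, Theorem 1.1.) Let $S$ be a sum of independent centered vectors in $\mathbb R^k$ with norms at most $B$. Let $Z$ be centered Gaussian with the same covariance. For every Borel set $A$ with $\delta$-neighborhood $A^\delta$,
$$\mathbb P(S\in A)\le\mathbb P(Z\in A^\delta)+Ck^{5/2}\exp\{-\delta/(Ck^{5/2}B)\},$$
and likewise with $S$ and $Z$ exchanged. We apply this after truncating the errors $\epsilon_i$ at $\pm\ell$, which has negligible effect. Then $k=O(\ell)$, $B=n^{-1/2+o(1)}$, and the remainder is negligible for some $\delta=n^{-1/2+o(1)}$.

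**(F2)** (Hypercontractivity; Nelson, 1973.) If $\xi,\xi'$ are jointly Gaussian and standard with correlation $\varrho$, then $\mathbb Eh(\xi)h'(\xi')\le\|h(\xi)\|_{1+|\varrho|}\|h'(\xi')\|_{1+|\varrho|}$.

**(F3)** Let $Z$ be Gaussian of dimension $O(\ell)$, with covariance eigenvalues bounded away from $0$ and $\infty$, and let $\delta=O(\ell^{-2})$. Changing the covariance by $\delta$ in operator norm multiplies any probability by $1+O(\delta\ell^2)$, up to a negligible term. Changing $\lambda$ by $\delta$ has the same effect on $\mathbb P(|Z|>\lambda)$.

For the first claim, compare the densities on $|Z-\mathbb EZ|\le\ell$. For the second, rescale $Z$ and do the same if $|\mathbb EZ|\le2\ell$. Otherwise both events hold w.o.p.

**(F4)** If $r'\ge1$ and $r'/\ell\to c$, then $\mathbb P(\chi^2_{r'}>x\ell)=n^{-H(x)+o(1)}$ uniformly for bounded $x$. This follows from Stirling's formula.

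### A.2 Proof of Proposition 1

We may assume $a<\beta/2$. Let $\rho=n^{-a}$ and $k_0=\lfloor(R/\rho)^{1/\beta}\rfloor$. For $j\le s$, take $f_j=\rho k_0^{-1/2}\sum_{k\le k_0}\pm\sqrt2\cos2\pi kx$ with independent random signs. These models lie in $\mathcal F(\rho)$.

The empirical Gram matrix $\Gamma$ of the $sk_0$ cosines has norm at most $2$ w.h.p. Let $\theta,\theta'$ be independent copies of the coefficient vector. Given such predictors, the likelihood ratio of the mixture to the global null has second moment
$$\mathbb E\exp(n\theta^{\sf T}\Gamma\theta'/\sigma^2)\le\exp\{2sn^2\rho^4/(\sigma^4k_0)\}\to1.$$
Under the global null, $\mathbb P(\widehat{\mathcal S}\ne\emptyset)=\mathrm{FDR}\le q$. Under the mixture this probability is therefore at most $q+o(1)$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Main proof

Set $f_j=0$ for $j>p$. For a design $D$, define
$$b_j^*=(u_{j\nu}^{\sf T}\theta_{j,k_{j\nu}})_{\nu\le r},\qquad Y^\circ=Y-\sum_j\Psi_j(X_j)^{\sf T}b_j^*,$$
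$$M_j=\sqrt m\,b_j^*,\qquad V_j=m^{-1/2}\sum_{i\in I}\Psi_j(x_{ij})y_i^\circ.$$
The summands of $V_j$ are centered. By Lemma 1 below, selection of $j$ amounts to $|M_j+V_j|>\lambda\pm\delta_n$, where $\delta_n=n^{-1/2+o(1)}$.

We replace $|M_j+V_j|$ by a statistic that fluctuates like a null score. For $M\in\mathbb R$ and standard normal $\xi$, define $\tau_M(w)\ge0$ and $\kappa(M)$ by
$$\mathbb P\{|\xi|>\tau_M(w)\}=\mathbb P(|M+\xi|>|M+w|),\qquad\kappa(M)=\min(M^2,\ell^{-2})/8.$$
With $\kappa_\nu=\kappa(M_{j\nu})$ and independent standard normal $\xi_\nu$, put
$$W_j^2=\sum_\nu(1+\kappa_\nu)^2\tau_{M_{j\nu}}(V_{j\nu})^2,\qquad\alpha_j(D)=\mathbb P\Big\{\sum_\nu(1+\kappa_\nu)^2\xi_\nu^2>\lambda^2\Big\},$$
and let $\alpha=\mathbb P(\chi^2_r>\lambda^2)$. Both $\alpha$ and $\alpha_j(D)$ are $n^{-H(t)+o(1)}$.

The event $W_j>\lambda+\delta_n$ implies $|M_j+V_j|>\lambda+\delta_n$. This is trivial if some coordinate of $M_j+V_j$ exceeds $\ell$ in absolute value, and follows from Lemma 2(b) otherwise. For $j\notin\mathcal S$, we have $W_j=|V_j|$ and $\alpha_j=\alpha$.

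Let $g_h$, $h\in\mathbb Z$, be the complex Fourier coefficients of $f_j^2-\|f_j\|_{L_2}^2$. Since $\sum_k|\theta_{jk}|\le C$, also $\sum_h|g_h|\le C$. Put $\omega(k,k')=|g_{k-k'}|+|g_{k+k'}|$ and
$$\Omega(D)=\sum_{l\in\mathcal S}\sum_\nu|\theta_{l,k_{l\nu}}|+\sum_{\nu,\nu'}\omega(k_{j\nu},k_{j\nu'}).$$
Call $D$ *regular* for $j$ if $\Omega(D)\le\ell^{-5}$. As $\mathbb E^*\Omega\le Cr^2/N$, irregular designs have probability at most $n^{o(1)}/N$.

Since $d<J(t)$ and $H(t)>0$, Lemma 3 gives a constant $\delta>0$ such that every fixed set $\mathcal E$ of regular designs satisfies
$$\mathbb E\big|\mathbb P^*(D\in\mathcal E,\ W_j>\lambda\pm\delta_n)-\mathbb E^*[\mathbf 1_{\mathcal E}\,\alpha_j]\big|\le n^{-\delta}/N.\tag{3}$$

**Step 1: null and knockoff columns.** For $j\notin\mathcal S$, the covariance of $V_j$ is $\mathbb E(Y^\circ)^2\le1$ times the identity. By (F1) and (F4), every design selects $j$ with probability at most $n^{-H(t)+o(1)}$. Irregular designs thus contribute at most $n^{-H(t)+o(1)}/N$ to $\mathbb E\Pi_j$. Moreover $\mathbb E|\widehat\Pi_j-\Pi_j|\le L^{-1/2}\le n^{-1/2}$ for every column. With (3) and $p=n^{o(1)}$, this yields
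$$\mathbb E\sum_{j\le2p,\ j\notin\mathcal S}|\widehat\Pi_j-\alpha|=o(1/N).$$

**Step 2: signals with small coefficients.** Let $j\in\mathcal S$, and suppose $n|\theta_{jk}|^2\le\ell^2$ for all $k\le N$. Then $\kappa_1\ge M_{j1}^2/(8\ell^4)$. Since $\beta d>a$, we have $\sum_{k\le N}|\theta_{jk}|^2\ge n^{-2a-o(1)}$. Lemma 2(c) gives
$$\mathbb E^*\alpha_j-\alpha\ge n^{1-2a-H(t)-o(1)}/N=n^{2(a^*-a)-o(1)}/N.$$
Discarding the irregular designs costs $o(1/N)$. By (3), $\Pi_j\ge\alpha+1/N$ w.h.p.

**Step 3: signals with a large coefficient.** Suppose instead that $n|\theta_{jk}|^2>\ell^2$ for some $k\le N$. Apply (3) to the regular designs that do not use $k$ in column $j$. As $\alpha_j\ge\alpha$, these contribute at least $\alpha-o_P(1/N)$ to $\Pi_j$.

With $\mathbb P^*$-probability $2r/(3N)$, column $j$ uses $k$ with $|u^{\sf T}\theta_{jk}|\ge|\theta_{jk}|/2$. The corresponding coordinate of $M_j$ is then at least $\sqrt\gamma\,\ell/3$ in absolute value, so $j$ is selected w.o.p. by Lemma 1. Hence $\Pi_j\ge\alpha+2/(3N)-o_P(1/N)$.

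**Step 4: the filter.** W.h.p., $\min_{j\in\mathcal S}\Delta_j\ge1/(2N)>\max_{j\notin\mathcal S}|\Delta_j|$. Since $qs\ge1$, it follows that $T_+\le\min_{j\in\mathcal S}\Delta_j$. ∎

#### A.3.2 Auxiliary lemmas for Theorem 1

**Lemma 1.** *There is $\delta_n=n^{-1/2+o(1)}$ such that, uniformly over designs, the following holds w.o.p. for all $j\le2p$. The coordinates of $V_j$ are at most $\ell^{3/4}$ in absolute value, and*
$$|M_j+V_j|>\lambda+\delta_n\ \Longrightarrow\ \widehat b_j\ne0\ \Longrightarrow\ |M_j+V_j|>\lambda-\delta_n.$$

*Proof.* The $2pr$ features are bounded, centered and orthonormal, and $Y,Y^\circ$ are uniformly sub-Gaussian. Standard tail bounds give the claim on $V_j$. They also show that, w.o.p., $\bar y_I$, $\widehat\sigma_I-1$, the subsample means of the features, and the entries of $\Gamma-\mathrm{Id}$ are $O(\ell/\sqrt n)$. Here $\Gamma$ is the subsample Gram matrix. Thus $\|\Gamma-\mathrm{Id}\|\le n^{-1/2+o(1)}$.

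The optimality conditions read
$$\Gamma\sqrt m(\widehat b-b^*)=V-\widehat\sigma_I\lambda z+O(n^{-1/2+o(1)}),$$
where $|z_j|\le1$, and $z_j=\widehat b_j/|\widehat b_j|$ if $\widehat b_j\ne0$. Hence $\sqrt m|\widehat b-b^*|\le n^{o(1)}$, and so
$$\sqrt m\,\widehat b_j+\widehat\sigma_I\lambda z_j=M_j+V_j+O(n^{-1/2+o(1)}).$$
The norm of the left side exceeds $\widehat\sigma_I\lambda$ exactly when $\widehat b_j\ne0$. ∎

**Lemma 2.** *(a) $\tau_M$ is 1-Lipschitz, and $\tau_M(\xi)$ has the law of $|\xi|$. (b) If $|M+w|\le\ell$, then $\{1+\kappa(M)\}\tau_M(w)\le|M+w|$. (c) If $t>c$, then $\alpha_j(D)\ge\alpha(1+c_1\sum_\nu\kappa_\nu)$ for some $c_1>0$ and all large $n$.*

*Proof.* Let $\varphi$ and $\bar\Phi$ be the normal density and tail, and let $y=|M+w|$.

(a) The statement on the law is the quantile transform. From $2\bar\Phi(\tau)=\bar\Phi(y-M)+\bar\Phi(y+M)$ we get $d\tau/dy=\{\varphi(y-M)+\varphi(y+M)\}/\{2\varphi(\tau)\}$. This is at most one because $\varphi\circ\bar\Phi^{-1}$ is concave.

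(b) For fixed $y$, the derivative of $\mathbb P(|M+\xi|\le y)$ in $M$ is $-2\varphi(y)e^{-M^2/2}\sinh(My)$. With $M_0=\min(|M|,1/\ell)$, this gives
$$\mathbb P(|M+\xi|\le y)\le\mathbb P(|\xi|\le y)-M_0^2y\varphi(y)/2.$$
For $\kappa=M_0^2/8$ and $y\le\ell$, we also have
$$\mathbb P\{y/(1+\kappa)<|\xi|\le y\}\le2\kappa y\varphi(y)e^{\kappa y^2}\le M_0^2y\varphi(y)/2.$$
Together these imply $\tau_M(w)\le y/(1+\kappa)$.

(c) The log likelihood ratio of the rescaled Gaussian vector to the standard one is
$$\sum_\nu\big[\{1-(1+\kappa_\nu)^{-2}\}\xi_\nu^2/2-\log(1+\kappa_\nu)\big].$$
Given $\sum_\nu\xi_\nu^2>\lambda^2$, each $\xi_\nu^2$ has mean at least $\lambda^2/r$, and $\liminf\lambda^2/r>1$. The conditional mean of the display is thus at least $c_1\sum_\nu\kappa_\nu$. Jensen's inequality completes the proof. ∎

**Lemma 3.** *For every fixed set $\mathcal E$ of regular designs and $\lambda'=\lambda\pm\delta_n$,*
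$$\mathbb E\big\{\mathbb P^*(D\in\mathcal E,\ W_j>\lambda')-\mathbb E^*[\mathbf 1_{\mathcal E}\alpha_j]\big\}^2\le n^{o(1)}\big\{n^{-J(t)}/N+n^{-H(t)}/N^2\big\}.$$

*Proof.* Drop the index $j$ from $V,W$ and the features. The left side is the integral, over independent designs $D,D'$ in $\mathcal E$, of
$$\mathbb E\big[\{\mathbf 1(W>\lambda')-\alpha_j(D)\}\{\mathbf 1(W'>\lambda')-\alpha_j(D')\}\big].\tag{4}$$
As $W$ is 2-Lipschitz in $V$, (F1) lets us treat $(V,V')$ as Gaussian in each probability, at the price of moving $\lambda'$ by $n^{-1/2+o(1)}$. Let $\Sigma$ be its covariance.

We have $|Y-Y^\circ|\le\sqrt2\,\Omega$ and $\mathbb E(Y^2\mid X_j)=1+f_j^2-\|f_j\|_{L_2}^2$. So the diagonal blocks of $\Sigma$ differ from the identity entrywise by $O(\Omega+\Omega')$, and
$$\operatorname{Cov}(V_\nu,V'_{\nu'})=\frac{|I\cap I'|}m\Big[u_\nu^{\sf T}u'_{\nu'}\mathbf 1(k_\nu=k'_{\nu'})+O\{\omega(k_\nu,k'_{\nu'})+\Omega+\Omega'\}\Big].$$
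Call $(\nu,\nu')$ a *link* if $k_\nu=k'_{\nu'}$ or $\omega(k_\nu,k'_{\nu'})>\ell^{-5}$. Each frequency can be linked to $O(\ell^5)$ others. A link therefore occurs with probability at most $n^{o(1)}/N$, and two or more occur with probability at most $n^{o(1)}/N^2$.

*No link.* Here $\|\Sigma-\mathrm{Id}\|\le C\Xi$, where
$$\Xi=r(\Omega+\Omega')+\sum_{\nu,\nu'}\omega(k_\nu,k'_{\nu'})=O(\ell^{-3}).$$
With identity covariance and threshold $\lambda$, the two events are independent, with probabilities $\alpha_j(D)$ and $\alpha_j(D')$ by Lemma 2(a). By (F3), (4) is at most $n^{-2H(t)+o(1)}(\Xi+n^{-1/2})$. Since $\mathbb E^*\Xi\le n^{o(1)}/N$, $d<1/2$ and $J\le2H$, these pairs contribute at most $n^{-J(t)+o(1)}/N$.

*One link.* Bound (4) by $\mathbb P(W>\lambda',W'>\lambda')+n^{-2H(t)+o(1)}$. W.o.p., $|I\cap I'|/m\le\gamma+o(1)$. By the Cauchy–Schwarz inequality, the linked entry $\varrho$ of $\Sigma$ then has $|\varrho|\le\gamma+o(1)$. By (F3), we may replace all other entries by those of the identity.

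Integrate out the unlinked coordinates, and apply (F2) and Lemma 2(a). This bounds the joint probability by $\{1+o(1)\}\|h(\xi^2)\|^2_{1+\gamma+o(1)}$, up to a negligible term, where $h(w)=\mathbb P\{\chi^2_{r-1}>(1-o(1))\lambda^2-w\}$. By (F4),
$$\mathbb Eh(\xi^2)^{1+\gamma+o(1)}\le n^{o(1)}\max_{x\ge0}n^{-(1+\gamma)H(t-x)-x/2}=n^{-(1+\gamma)J(t)/2+o(1)}.$$
The joint probability is thus at most $n^{-J(t)+o(1)}$.

*Two or more links.* Bounding the joint probability by a marginal one shows that (4) is at most $n^{-H(t)+o(1)}$.

Adding the three contributions proves the lemma. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Main proof

We construct a perturbation of pure noise that is invisible in total variation, yet raises the selection frequency more than the signal does. By passing to subsequences, assume that $r$ is constant or tends to infinity.

Let $\gamma_n=m/n$. For $z_1,\ldots,z_r\in\mathbb R^2$, put
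$$\phi(z_1,\ldots,z_r)=\mathbb P\Big(\sum_\nu U_\nu^2>\lambda^2\Big),\qquad U_\nu=\sqrt{\gamma_n}\,u_\nu^{\sf T}z_\nu+\sqrt{1-\gamma_n}\,\eta_\nu,$$
where the $u_\nu$ are uniform unit vectors and the $\eta_\nu$ are standard normal, all independent. The function $\phi$ depends only on the lengths $|z_\nu|$. It is nondecreasing in each, because noncentral chi-square laws increase with their noncentrality.

For $z=(z_k)_{k\le N}$, let $F(z)$ be the average of $\phi$ over all $r$-subsets of the coordinates. From now on, $\xi_k$ and $\widetilde\xi_k$ denote independent standard normal vectors in $\mathbb R^2$.

**Step 1: reduction.** We give all $s$ signals the same function, of norm $\rho=n^{-a}$ before standardization. Its frequencies will be at most $k_0=\lfloor(R/\rho)^{1/\beta}\rfloor$, so the model lies in $\mathcal F(\rho)$. Fix $j\in\mathcal S$ and put $\vartheta_k=\sqrt n\,\theta_{jk}$ for $k\le N$. We shall show that, for any $\delta'_n=n^{-1/4+o(1)}$,
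$$\mathbb P\{(1+\delta_n')F(\vartheta+\xi)>F(\widetilde\xi)\}\le\tfrac12+o(1).\tag{5}$$
Since $a>1/3$, Lemma 4 then gives $\mathbb P(\Pi_j>\Pi_{j+p})\le1/2+o(1)$.

For data with $\Pi_j\le\Pi_{j+p}$, a replication that selects exactly one of the two columns selects $j$ with probability at most $1/2$. The conditional probability of $\Delta_j>0$ is then at most $1/2$, whatever $L$ is. Thus $\mathbb P(j\in\widehat{\mathcal S})\le\mathbb P(\Delta_j>0)\le3/4+o(1)$, as required.

**Step 2: the perturbation.** Let $\zeta\in(0,d)$. Put each $k\le N$ in a set $\mathcal B$ independently with probability $\pi_n=n^{-\zeta/2}N^{-1/2}/\ell$. Define $|\xi_k^\dagger|^2=|\xi_k|^2+2\zeta\ell\,\mathbf 1(k\in\mathcal B)$.

As $|\xi_k|^2$ is exponential, adding $2\zeta\ell$ amounts to conditioning on an event of probability $n^{-\zeta}$. The chi-square divergence of the lengths of $\xi^\dagger$ from those of $\xi$ is thus at most $(1+\pi_n^2n^\zeta)^N-1\to0$. Hence $\mathbb P\{F(\xi^\dagger)>F(\widetilde\xi)\}\le1/2+o(1)$.

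To prove (5), it remains to find a coupling under which $(1+\delta_n')F(\vartheta+\xi)\le F(\xi^\dagger)$ w.h.p. Note that $|\mathcal B|/N=n^{-(d+\zeta)/2+o(1)}$ w.h.p.

**Step 3: the signal, for $t>c$.** Put $d^*=J(t^*)=a^*/\beta$. We choose the signal, and a number $t'\in(c,t]$ with $J(t')<d$, as follows.

(i) If $d\le d^*$, use the single frequency $k_0$. Then $k_0>N$ eventually, so $\vartheta=0$. Take $t'$ close to $c$.

(ii) If $d>d^*$ and $t\le t^*$, use the single frequency $1$. Then $F(\vartheta+\xi)\le F(\xi)+r/N$. Take $t'=t$.

(iii) If $d>d^*$ and $t>t^*$, use equal coefficients at frequencies $1,\ldots,k_0$. Take $t'=t^*$.

In case (iii), the lengths of $\vartheta+\xi$ have the law of those of $z$, where $|z_k|^2=|\xi_k|^2+\chi^2_{2P_k}$ and the $P_k$ are independent Poisson variables with means $|\vartheta_k|^2/2$. Let $\mathcal A=\{k:P_k>0\}$. We have
$$1-2a<H(t^*)\le d^*<\min(d,a/\beta),$$
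so the Poisson means are polynomially small. W.h.p., $\max_kP_k$ is therefore bounded by a constant, and $|\mathcal A|\le\ell n^{1-2a}$ is polynomially smaller than $N$. In cases (i) and (ii), set $z=\xi$ and $\mathcal A=\emptyset$.

**Step 4: comparison.** Condition on $(P_k)$ and $\mathcal B$. Let $N_1=|\mathcal A\cup\mathcal B|$, and let $\mathcal C$ be the complement of $\mathcal A\cup\mathcal B$. Let $F_{\mathcal C}$ be the average of $\phi$ over the $r$-subsets of $(\xi_k)_{k\in\mathcal C}$. Let $F^+_{\mathcal C}$ be the average when one argument has length $\sqrt{2\zeta\ell}$ and the other $r-1$ are drawn from $\mathcal C$.

By Lemma 6, w.h.p.,
$$F(z)\le F_{\mathcal C}(1+n^{o(1)}N_1/N).$$
Keeping only the subsets that lie in $\mathcal C$ except for at most one element of $\mathcal B$, we also get
$$F(\xi^\dagger)\ge F_{\mathcal C}(1-rN_1/N+Q),\qquad Q=\frac{|\mathcal B|}{2N}\frac{F^+_{\mathcal C}}{F_{\mathcal C}}.$$
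Write $\Lambda=H-J/2\ge0$, fix a small $\delta>0$, and choose $\zeta$ by Lemma 5. Then w.h.p.
$$Q\ge\max\big\{n^{\delta_0}|\mathcal B|/(2N),\ n^{\Lambda(t')-d/2-2\delta}\big\}.$$
For small enough $\delta$, $Q$ exceeds each competing relative error by a power of $n$:

- It exceeds $|\mathcal B|/N$ by the first bound, and $\delta_n'$ because $d<1/2$.
- In case (ii), it exceeds $r/(NF_{\mathcal C})\le n^{H(t)-d+2\delta}$, because $J(t)<d$.
- In case (iii), it exceeds $|\mathcal A|/N\le n^{1-2a-d+o(1)}$, because $\Lambda(t^*)-d/2\ge1-2a^*-d$.

This proves (5) for $t>c$.

**Step 5: the boundary $t=c$.** Use the single frequency $1$, let $\mathcal A=\emptyset$, and take $\zeta<\min(d,1/2-d)$. Let $F'$ be the average of $\phi$, evaluated at $\xi$, over the subsets with exactly one element in $\mathcal B$. Its mean is $\mathbb P(\chi_r^2>\lambda^2)\le1/2$. Its variance tends to zero, because two such subsets are disjoint w.h.p.

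On the other hand, $\mathbb EF^+_{\mathcal C}\to1$, because $\lambda^2-\chi^2_{r-1}=o_P(\ell)$. By monotonicity, w.h.p.,
$$F(\xi^\dagger)-F(\xi)\ge\frac{|\mathcal B|}{2N}(F^+_{\mathcal C}-F')\ge\frac{|\mathcal B|}{6N}.$$
This exceeds $r/N+\delta_n'$ by a power of $n$, which proves (5). ∎

#### A.4.2 Auxiliary lemmas for Theorem 2

**Lemma 4.** *Suppose all components have norm at most $n^{-1/4}$. For each $j\le p$, one can construct $\xi,\widetilde\xi$ so that, w.o.p.,*
$$\Pi_j=\{1+O(n^{-1/4+o(1)})\}F(\vartheta+\xi),\qquad\Pi_{j+p}=\{1+O(n^{-1/4+o(1)})\}F(\widetilde\xi).$$

*Proof.* Call an error *small* if it is $O(n^{-1/4+o(1)})$ w.o.p. We treat column $j$; the knockoff is handled in the same way. Put $w_i=\Psi_j(x_{ij})y_i$. With $\Gamma$ as in Lemma 1,
$$m^{-1/2}\sum_{i\in I}w_i-(M_j+V_j)=\sqrt m\{(\Gamma-\mathrm{Id})b^*\}_j,$$
which is small.

Independently of the data, couple $I$ with independent Bernoulli$(\gamma_n)$ indicators $B_i$ so that the two samples differ in at most $\ell\sqrt n$ indices w.o.p. Since $|\mathbb Ew_i|\le n^{-1/4}$, sub-Gaussian tail bounds show that exchanging the two samples causes a small error. Now
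$$m^{-1/2}\sum_iB_iw_i=\sqrt{\gamma_n}\,(u_{j\nu}^{\sf T}Z_{k_{j\nu}})_\nu+m^{-1/2}\sum_i(B_i-\gamma_n)w_i,\qquad Z_k=n^{-1/2}\sum_i\mathbf e_k(x_{ij})y_i.$$
Given the data and the features, the last sum has independent centered terms and covariance $(1-\gamma_n)n^{-1}\sum_iw_iw_i^{\sf T}$. W.o.p. this is within $n^{-1/2+o(1)}$ of $(1-\gamma_n)\mathrm{Id}$. By (F1) and (F3), the sum can be replaced by $\sqrt{1-\gamma_n}\,\eta$.

By Bernstein's inequality, $Z_k-\vartheta_k-n^{-1/2}\sum_i\mathbf e_k(x_{ij})\epsilon_i$ is small. Stack these noise sums over $k\le N$ and over both columns. Given the predictors, the stacked vector equals $\sigma\Gamma_1^{1/2}(\xi,\widetilde\xi)$, where $\Gamma_1$ is the $4N\times4N$ Gram matrix and $(\xi,\widetilde\xi)$ is standard normal. Here $\sigma=1-O(n^{-1/2})$.

Since $(\Gamma_1^{1/2}-\mathrm{Id})^2\preceq(\Gamma_1-\mathrm{Id})^2$, the rows of $\Gamma_1^{1/2}-\mathrm{Id}$ have norms $O(\ell\sqrt{N/n})$ w.o.p. Hence $Z_k-\vartheta_k-\xi_k$ is small.

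By Markov's inequality, the exceptional events have negligible conditional probability given the data, w.o.p. Lemma 1 therefore places $\Pi_j$, up to the stated errors, between the versions of $F(\vartheta+\xi)$ with thresholds $\lambda\pm n^{-1/4+o(1)}$. Apply (F3). Negligible terms are absorbed because $F\ge F(0)\ge n^{-C}$. ∎

**Lemma 5.** *Let $c<t'\le t$, $J(t')<d$ and $\delta>0$. There are $\zeta\in(0,d)$ and $\delta_0>0$ such that, for every fixed $\mathcal C$ with $|\mathcal C|\ge N/2$, w.h.p.,*
$$F^+_{\mathcal C}/F_{\mathcal C}\ge\max\{n^{\delta_0},\ n^{\zeta/2+\Lambda(t')-\delta}\}.$$
*If $t'=t$, then also $F_{\mathcal C}\ge n^{-H(t)-\delta}$ w.h.p.*

*Proof.* If $|z_\nu|^2=2\zeta\ell$, then
$$\mathbb P(U_\nu^2>x\ell)=n^{-G_\zeta(x)+o(1)},\qquad G_\zeta(x)=\frac{(\sqrt x-\sqrt{2\gamma\zeta})_+^2}{2(1-\gamma)}.$$
Let $x'=(t'-t_0)_+$ be the minimizer in $J(t')$, and let $\zeta'=2\gamma x'/(1+\gamma)^2$. Then $x'<(1+\gamma)d$, so $\zeta'<d$. Direct calculation gives
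$$G_{\zeta'}(x')+\zeta'/2=x'/\{2(1+\gamma)\}.\tag{6}$$

*Case 1: $r\to\infty$.* Draw $r'\in\{r-1,r\}$ arguments from $\mathcal C$. We claim that, for fixed $x\ge0$ and given $\xi$, the event $\sum_{\nu\le r'}U_\nu^2>x\ell$ has probability $n^{-H(x)+o(1)}$ w.h.p. The upper bound follows from Markov's inequality and (F4).

For the lower bound, put $w_0^2=(\log N)/3$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. each successive draw has length above $w$ with probability at least $(1-N^{-1/6})e^{-w^2/2}$, for all $w\le w_0$. By monotonicity, the probability in question is at least
$$\tfrac12\,\mathbb P\Big(\sum_\nu U_\nu^2>x\ell,\ \max_\nu|z_\nu|\le w_0\Big),$$
computed with independent standard normal $z_\nu$.

In this last probability, $U$ is standard normal, so its direction is uniform and independent of its length. Given $x\ell<|U|^2\le C\ell$, we thus have $\max_\nu|U_\nu|=o_P(\sqrt\ell)$. Given $U$ and the phases, $z_\nu-\sqrt{\gamma_n}U_\nu u_\nu$ is centered Gaussian with covariance at most the identity. So $\max_\nu|z_\nu|=o_P(\sqrt\ell)$ as well, and the claim follows from (F4) with $C$ large.

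The claim and the continuity of $H$ give $F_{\mathcal C}=n^{-H(t)+o(1)}$ and, for $0<x\le t$,
$$F^+_{\mathcal C}/F_{\mathcal C}\ge n^{H(t)-H(t-x)-G_\zeta(x)-o(1)}.$$
If $x'>0$, take $(x,\zeta)=(x',\zeta')$. Convexity gives $H(t)-H(t-x')\ge H(t')-H(t'-x')$. By (6), the exponent is then at least $\zeta'/2+\Lambda(t')>0$.

If $x'=0$, then $\Lambda(t')=0$. Take $x>0$ small and $\zeta=x/(2\gamma)<\min(d,2\delta)$. Then $G_\zeta(x)=0$, and the exponent is positive because $t>c$.

*Case 2: $r$ is constant.* Now $c=0$, $x'=t'$ and $\Lambda(t')=\gamma t'/\{2(1+\gamma)\}>0$. W.h.p., the fraction of $k\in\mathcal C$ with $|\xi_k|^2>2\zeta\ell$ is $n^{-\zeta+o(1)}$ for fixed $\zeta<d$, and zero for fixed $\zeta>d$. Deleting $r$ indices does not affect this. Each successive draw therefore has $U_\nu^2>x\ell$ with probability $n^{-K(x)+o(1)}$, where
$$K(x)=\min_{0\le\zeta\le d}\{\zeta+G_\zeta(x)\}.$$
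The minimizer is $\zeta_x=\min(\gamma x/2,d)$. Moreover $K(x)=x/2$ for $x\le2d/\gamma$, in particular for $x\le t'$. Since $G$ is jointly convex in $(\zeta,x)$, $K$ is convex. Thus $F_{\mathcal C}=n^{-rK(t/r)+o(1)}$, which proves the last assertion.

Put $x=\max(t',t/r)$. To bound $F_{\mathcal C}^+$ from below, let the distinguished argument contribute $x\ell$ and let the others share the remainder equally. Either all the shares are equal, or they all lie in the range where $K$ is linear. In both cases,
$$F^+_{\mathcal C}/F_{\mathcal C}\ge n^{K(x)-G_\zeta(x)-o(1)}.$$
It remains to find $\zeta$ with $K(x)-G_\zeta(x)-\zeta/2\ge\Lambda(t')$.

If $\zeta_x\ge\zeta'$, take $\zeta=\zeta_x$. The left side is then $\zeta_x/2\ge\zeta'/2\ge\Lambda(t')$. When $\zeta_x=d$, decrease $\zeta$ slightly, at an arbitrarily small loss.

If $\zeta_x<\zeta'$, take $\zeta=\zeta'$. Then $x<2\zeta'/\gamma$ and $K(x)=x/2$. The function $w\mapsto w/2-G_{\zeta'}(w)$ increases on $[0,2\zeta'/\gamma]$. So the left side is at least its value at $x=t'$, which is $\Lambda(t')$ by (6). ∎

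**Lemma 6.** *Suppose the $|z_k|^2$ are independent $\chi^2_{2+2P_k}$ variables, with $P_k=0$ on $\mathcal C$ and $P_k$ at most a constant $P_0$ elsewhere. If $1\le N_1=N-|\mathcal C|\le Nn^{-\delta}$ for some $\delta>0$, then $F(z)\le F_{\mathcal C}(1+n^{o(1)}N_1/N)$ w.h.p.*

*Proof.* Let $v_k=\exp(-|z_k|^2/2)$. These variables are uniform for $k\in\mathcal C$, and in general $\mathbb P(v_k\le x)\le x(1+\ell)^{P_0}$ for $x\ge1/n$. Apply Markov's inequality at the dyadic values of $x\in[1/n,1]$. W.h.p., for every $i$, the $i$th smallest $v_k$ outside $\mathcal C$ is at least $i/(N_1\ell^{P_0+2})$.

By Chernoff's inequality, w.h.p. at least $ih$ indices of $\mathcal C$ have $v_k$ below that bound, where $h=\lfloor N/(4N_1\ell^{P_0+2})\rfloor$. We can therefore assign to the indices $k\notin\mathcal C$ disjoint sets $\mathcal C_k\subset\mathcal C$ of size $h$, all of whose members have length at least $|z_k|$.

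Let $S_i$ be the sum of $\phi$ over the $r$-subsets with exactly $i$ elements outside $\mathcal C$. In such a subset, replace the first outside element $k$ by an unused member of $\mathcal C_k$. There are at least $h-r$ choices, and none decreases $\phi$. Each resulting subset arises at most $r$ times, since the new element determines $k$. Hence $S_i\le rS_{i-1}/(h-r)$, and
$$\binom NrF(z)=\sum_iS_i\le(1+3r/h)S_0\le(1+3r/h)\binom NrF_{\mathcal C}.\qquad∎$$

### A.5 Proof of Corollary 1

If $c=0$, then $H(t)=t/2$ and $J(t)=t/(1+\gamma)$. Solving (2) gives (a).

For (b), equation (2) shows that $a^*=2\beta/(4\beta+1)$ exactly when $J(t^*)=2H(t^*)$, that is, when $t^*\le t_0$. This holds if and only if $(4\beta+1)H(t_0)\ge1$. Finally, $2H(t_0)=c\{1/\gamma-\log(1+1/\gamma)\}$. ∎
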